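\documentclass{llncs}
\usepackage{amsmath,amssymb,mathtools,xspace}
\usepackage[linesnumbered,noend]{algorithm2e}
\usepackage[T1]{fontenc}

\renewcommand{\paragraph}[1]{\vspace{.06in}\noindent\textbf{{#1}.}}
\newcommand{\rone}{(\emph{i})~}
\newcommand{\rtwo}{(\emph{ii})~}
\newcommand{\rthree}{(\emph{iii})~}
\newcommand{\alg}{\textsc{digits}\xspace}
\newcommand{\salg}{\textsc{split-digits}\xspace}
\newcommand{\galg}{\textsc{guided-digits}\xspace}
\newcommand{\dist}{\mathbb{D}}
\newcommand{\progs}{\mathcal{P}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\osynth}{\mathcal{O}_\textnormal{syn}}
\newcommand{\overif}{\mathcal{O}_\textnormal{ver}}
\newcommand{\oerror}{\mathcal{O}_\textnormal{err}}
\newcommand{\post}{\mathit{post}}
\newcommand{\error}{\textnormal{Er}}
\newcommand{\hamm}{\textnormal{Hamming}}
\newcommand{\maj}{\textnormal{Maj}}
\newcommand{\probe}{\textnormal{\textsc{Probe}}}
\renewcommand{\leq}{\leqslant}
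\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Query-Optimal Synthesis with\\ Probabilistic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many calls to an example-based synthesizer are needed to meet a
probabilistic specification. For a set of programs of VC dimension $d$, Drews,
Albarghouthi, and D'Antoni showed that the \alg algorithm finds a program for
every realizable labeling of $m$ samples using $O(m^{d+1})$ calls.
We improve this bound in two steps:
\rone We give a search that uses the value of $d$ to do the same job with
$O(m^d)$ calls. It never makes more calls than \alg, and its worst case is within
a factor of two of optimal for every $m$ and $d$.
\rtwo We show that the synthesis problem itself can be solved with accuracy
$\varepsilon$ and confidence $1-\delta$ using $(C/\varepsilon)^d\ln(1/\delta)$
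calls, for an absolute constant $C$, and that every black-box algorithm needs
$(\varepsilon^{-d}-1)\ln(1/\delta)$ calls.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many requirements on programs are statistical: a classifier should treat two
populations alike, or a controller should rarely leave its safe region.
Most synthesizers, on the other hand, accept only hard constraints such as
input--output examples. \emph{Distribution-guided inductive synthesis}
(\alg)~\cite{digits} connects the two. It samples $m$ inputs, obtains from a
synthesizer one program for each labeling of the samples that some program
realizes, and hands these candidates to a probabilistic verifier.

The cost of this approach is measured in synthesis queries. The main theorem of
Drews, Albarghouthi, and D'Antoni~\cite[Theorem~2]{drews19} states that \alg makes
$O(m^{d+1})$ queries when the set of programs has VC dimension $d$. The same bound
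has since appeared in oracle-based online learning~\cite{ahr25,ahr26}, and we know
of no better one in the literature. Yet the number of realizable labelings is at
most
\[
  \Phi_d(m) \coloneqq \sum_{i=0}^{d}\binom{m}{i} = O(m^d),
\]
so in the worst case almost all queries of \alg return nothing. At the sample size
prescribed for accuracy $\varepsilon$ and confidence $1-\delta$, and for fixed $d$,
the bound of~\cite{drews19} is
$O\big((\frac1\varepsilon\log\frac{1}{\varepsilon\delta})^{d+1}\big)$.
In this paper we determine the optimal order of growth, both in $m$ and in
$(\varepsilon,\delta)$:

\begin{itemize}
\item For the search, we present \salg, a deterministic algorithm that is given
$d$ and finds the same labelings as \alg with fewer than $2\Phi_d(m)$ queries.
It accepts samples one at a time, and at no depth does it make more queries than
\alg (Theorem~\ref{thm:main}, Section~\ref{sec:search}).

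\item For the synthesis problem, we present \galg, which needs only
$(C/\varepsilon)^d\ln(1/\delta)$ queries. Besides lowering the exponent, it removes
every factor of $\log\frac1\varepsilon$ and all but one factor of
$\log\frac1\delta$ (Theorem~\ref{thm:synth}, Section~\ref{sec:guided}).

\item We prove matching lower bounds for black-box algorithms. The first result is
optimal up to a factor of two, and exactly optimal among deterministic algorithms
when $d=1$. The second is optimal up to the value of $C$. We also show that a
deterministic search must be given a bound on the VC dimension in order to stop
sooner than \alg does in the worst case
(Theorems~\ref{thm:lowsearch} and~\ref{thm:lowsynth}, Section~\ref{sec:lower}).
\end{itemize}

\section{An Overview of the Problem}\label{sec:prelims}

This section recalls the setting of~\cite{drews19}, the known bounds for \alg, and
the results from learning theory that we use.

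\subsection{Probabilistic Synthesis with Oracles}

\paragraph{Program Model}
Let $\progs$ be a set of programs computing functions $\mathcal{X}\to\{0,1\}$, and
let $\dist$ be a distribution on $\mathcal{X}$. As usual, all events that we
consider are assumed measurable. The distance between two functions is
$\Delta(f,g)\coloneqq\Pr_{x\sim\dist}[f(x)\neq g(x)]$. We are given a
\emph{functional specification} $\hat P\in\progs$, which defines the error
$\error(P)\coloneqq\Delta(P,\hat P)$, and a \emph{postcondition} $\post$ on the
joint distribution of $x$ and $P(x)$, such as $\Pr[P(x)=1]>0.5$. A program is
\emph{correct} if it satisfies $\post$. A program $P$ is \emph{$\alpha$-robust} if
every $P'\in\progs$ with $\Delta(P,P')<\alpha$ is correct.

\begin{definition}[Synthesis Problem~\cite{drews19}]\label{def:problem}
Let $0<\varepsilon\leq\alpha$, and suppose an $\alpha$-robust program exists.
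The task is to find a correct $P\in\progs$ with
$\error(P)\leq\error(P')+\varepsilon$ for all $\alpha$-robust $P'$.
\end{definition}

\paragraph{Oracles}
A \emph{synthesis oracle} $\osynth$ is any function that maps a finite set of
examples $E\subseteq\mathcal{X}\times\{0,1\}$ to a program of $\progs$ consistent
with $E$, or to $\bot$ if there is none. Two more oracles, $\overif$ and $\oerror$,
decide correctness and compute error. All algorithms in this paper, including
\alg, are \emph{black-box}: the only programs they hold are $\hat P$ and those
returned by $\osynth$. They may run these programs, pass them to $\overif$ and
$\oerror$, and sample from $\dist$, but they have no other access to $\progs$.
They must work for every $\osynth$. A \emph{query} is a call to $\osynth$.

\paragraph{Dichotomies}
For a sequence of inputs $S=(x_1,\ldots,x_m)$, possibly with repetitions, let
$P(S)$ be the string $P(x_1)\cdots P(x_m)$. The \emph{realizable dichotomies} of
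$S$ form the set $\Pi(S)\coloneqq\{P(S)\mid P\in\progs\}$. Write
$[m]=\{1,\ldots,m\}$. A \emph{pattern} on $T\subseteq[m]$ is an element of
$\{0,1\}^T$. A set $A\subseteq\{0,1\}^m$ \emph{shatters} $T$ if every pattern on
$T$ is the restriction $\sigma|_T$ of some $\sigma\in A$. The \emph{VC dimension}
of $\progs$ is the largest size of a set shattered by some $\Pi(S)$.

Throughout, $d\geq1$ is an upper bound on the VC dimension of $\progs$.

\subsection{The Cost of DIGITS}

Fix samples $x_1,x_2,\ldots$ and let $\Pi_\ell\coloneqq\Pi(x_1,\ldots,x_\ell)$.
These sets are the levels of a binary trie, so we call their elements
\emph{nodes}. An algorithm has \emph{completed depth $\ell$} when it holds a
program for every node of $\Pi_\ell$.

The program of a node $\sigma\in\Pi_\ell$ also serves one of the children
$\sigma0,\sigma1$. \alg spends one query on the other child. It therefore
completes depth $m$ with exactly $\sum_{\ell<m}|\Pi_\ell|$
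queries~\cite[Lemma~1]{drews19}.

\begin{lemma}[Sauer--Shelah~\cite{sauer72,shelah72}]\label{lem:sauer}
If $S$ has length $m$, then $|\Pi(S)|\leq\Phi_d(m)$. Moreover,
$\Phi_d(m)\leq(em/d)^d$ for $m\geq d$.
\end{lemma}

Pascal's rule gives the identity
\begin{equation}\label{eq:pascal}
  \sum_{\ell=0}^{m-1}\Phi_{d-1}(\ell)=\Phi_d(m)-1 .
\end{equation}
Hence \alg makes at most $\Phi_{d+1}(m)-1$ queries, with equality when the samples
are distinct and $\progs$ consists of the indicators of all sets of at most $d$
inputs. Any improvement must therefore change the algorithm.

\subsection{Convergence and Majority Votes}

The convergence guarantee of \alg~\cite[Theorem~1]{drews19} takes $m$ of order
$\frac1\varepsilon(d\log\frac1\varepsilon+\log\frac1\delta)$, so applying it
already requires a value for $d$. With that many samples, every program that
agrees with a fixed target on the samples is, with probability at least
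$1-\delta$, within distance $\varepsilon$ of it~\cite{blumer89}. The factor
$\log\frac1\varepsilon$ is necessary for this statement~\cite{auer07}. It
disappears if one takes a vote among three consistent programs.

\begin{lemma}[Majority-of-Three~\cite{maj3}]\label{lem:maj}
There is an absolute integer constant $c_0\geq1$ with the following property.
Let $L$ map each pair $(S,\sigma)$, where $S\in\mathcal{X}^n$ and
$\sigma\in\Pi(S)$, to a program $P\in\progs$ with $P(S)=\sigma$. Fix
$P^*\in\progs$, draw $S_1,S_2,S_3\sim\dist^n$ independently, and put
$P_i=L(S_i,P^*(S_i))$. Then the pointwise majority satisfies
\[
  \textnormal{E}\big[\Delta(\maj(P_1,P_2,P_3),P^*)\big]\leq c_0d/n .
\]
\end{lemma}

The majority need not belong to $\progs$, so it is not itself a candidate
solution. Section~\ref{sec:guided} overcomes this obstacle.

\section{The Efficiency of Pattern-Based Search}\label{sec:search}

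We first describe \salg and then bound its number of queries.

\subsection{The Search Strategy of SPLIT-DIGITS}

Suppose depth $\ell$ is complete, and let $K$ contain one program for each node of
$\Pi_\ell$. A node $\sigma\in\Pi_\ell$ \emph{branches} if both $\sigma0$ and
$\sigma1$ lie in $\Pi_{\ell+1}$. Only branching nodes need a new program. Our aim
is to dismiss the other nodes in groups, where a group consists of the nodes that
share a pattern on $d$ positions.

For a pattern $p$ on $T\subseteq[\ell]$ and a bit $b$, define the example set
\[
  E(p,b)\coloneqq\{(x_i,p_i)\mid i\in T\}\cup\{(x_{\ell+1},b)\}.
\]
We say that $p$ is \emph{split} if the current $K$ contains a program consistent
with $E(p,0)$ and a program consistent with $E(p,1)$. If $p$ is the restriction of
a node and is not split, then there is exactly one $b$ for which $K$ has no program
consistent with $E(p,b)$. In that case $\probe(p)$ denotes the query
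$\osynth(E(p,b))$. Nodes are patterns on $[\ell]$, so these terms apply to them
too. In this language, \alg probes every node.

The bound $d$ enters through one inference. If $|T|=d$ and all patterns on $T$ but
one are split, then probing the remaining pattern must fail, since otherwise
$\Pi_{\ell+1}$ would shatter $T\cup\{\ell+1\}$. That query can be skipped.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{procedure}{Procedure}{}{}
\procedure{\textnormal{\textsc{Deepen}}$(K,x_1,\ldots,x_{\ell+1},d)$}{
  $A\gets\{P(x_1)\cdots P(x_\ell)\mid P\in K\}$\;
  \ForEach{$T\subseteq[\ell]$ with $|T|=d$}{
    \If{$A$ shatters $T$\label{line:test}}{
      \ForEach{pattern $p$ on $T$ that is not split\label{line:round}}{
        \eIf{all other patterns on $T$ are split}
          {$P\gets\bot$\label{line:infer}\;}
          {$P\gets\probe(p)$\;}
        \eIf{$P\neq\bot$}
          {$K\gets K\cup\{P\}$\;}
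          {$A\gets\{\sigma\in A\mid\sigma|_T\neq p\}$\label{line:discard}\;}
      }
    }
  }
  \ForEach{$\sigma\in A$ that is not split\label{line:sweep}}{
    $P\gets\probe(\sigma)$\;
    \If{$P\neq\bot$}{$K\gets K\cup\{P\}$\;}
  }
  \Return{$K$}\;
}
\caption{One step of \salg.}\label{alg:deepen}
\end{algorithm}

\salg starts from $K=\{\hat P\}$ and calls Algorithm~\ref{alg:deepen} for
$\ell=0,1,2,\ldots$, running all loops in lexicographic order. The set $A$ holds
the nodes that might branch. We call an execution of the loop on
line~\ref{line:round} a \emph{round}, say that line~\ref{line:discard}
\emph{discards} $p$, and call the loop on line~\ref{line:sweep} the \emph{sweep}.
Queries made during rounds have at most $d+1$ examples. For fixed $d$, the work
between queries is polynomial in $\ell$.

\begin{example}
Take the programs that test membership in an interval $[0,a]$, so $d=1$. Let
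$(x_1,x_2,x_3)=(0.2,0.7,0.5)$ and $K=\{[0,0.1],[0,0.3],[0,0.9]\}$, so that
$A=\Pi_2=\{00,10,11\}$. On $T=\{1\}$, the pattern $1$ is split by $[0,0.3]$ and
$[0,0.9]$. The pattern $0$ is thus discarded without a query, which removes $00$.
On $T=\{2\}$, probing the pattern $0$ returns, say, $[0,0.6]$. The pattern $1$ is
then discarded without a query, which removes $11$. The remaining node $10$ is
already split. This step makes one query where \alg makes three.
\end{example}

\begin{lemma}\label{lem:correct}
If $K$ contains exactly one program for each node of $\Pi_\ell$, then
\textsc{Deepen} returns exactly one program for each node of $\Pi_{\ell+1}$.
Moreover:
\rone each successful probe turns an unsplit node into a split one;
\rtwo no branching node ever leaves $A$; and
\rthree every round discards at least one pattern.
\end{lemma}
\begin{proof}
Every probed pattern is the restriction of a node, by line~\ref{line:test} or
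line~\ref{line:sweep}, so the probes are well defined.

\rone Suppose a probe $\osynth(E(p,b))$ returns $P$, and let $\sigma b$ be the
outputs of $P$ on $x_1,\ldots,x_{\ell+1}$. No program of $K$ was consistent with
$E(p,b)$, so none had outputs $\sigma b$. The original program of $\sigma$
therefore serves the other child, and $\sigma$ becomes split.

\rtwo When $p$ is discarded, one of $E(p,0)$ and $E(p,1)$ is unrealizable. Either
the oracle said so, or line~\ref{line:infer} was executed and the alternative is
that $\Pi_{\ell+1}$ shatters a set of size $d+1$. Hence no node extending $p$
branches.

\rthree Otherwise all patterns on $T$ are split at the end of the round, and
$\Pi_{\ell+1}$ shatters $T\cup\{\ell+1\}$.

By (\emph{ii}), each branching node is either split before the sweep reaches it or
probed successfully in the sweep. Every other node has a single child, which its
original program serves. Finally, the proof of (\emph{i}) shows that each added
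program has a new string of outputs.
\qed
\end{proof}

\subsection{An Optimal Bound on the Number of Synthesis Queries}

There are $\binom{\ell}{d}$ sets $T$, and a failed probe may remove just one node,
so it is not obvious that anything has been gained. We measure progress by a
dimension, which is only $O(\ell^{d-1})$ to begin with.

\begin{definition}[Rank]
For $A\subseteq\{0,1\}^\ell$, let $V(A)$ be the space of functions
$A\to\mathbb{F}_2$ given by multilinear polynomials in $z_1,\ldots,z_\ell$ of
degree at most $d-1$. The \emph{rank} of $A$ is $\rho(A)\coloneqq\dim V(A)$.
\end{definition}

Counting monomials gives $\rho(A)\leq\Phi_{d-1}(\ell)$. For a pattern $p$ on a set
$T$ of size $d$, the indicator of $z|_T=p$ is
\begin{equation}\label{eq:chi}
  \chi_p(z)\coloneqq\prod_{i\in T}(z_i+p_i+1)
  =\prod_{i\in T}z_i+(\text{terms of degree at most } d-1).
\end{equation}
The next lemma is the core of the algebraic proof of the Sauer--Shelah
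Lemma~\cite{frankl83,smolensky97}. Appendix~\ref{app:span} recalls the argument.

\begin{lemma}\label{lem:span}
If $A$ shatters no set of size $d$, then $\rho(A)=|A|$.
\end{lemma}

The degree of $\chi_p$ is one too high for $V(A)$. However, any two patterns on
$T$ have the same leading term. As a result, every pattern discarded in a round,
except possibly the first, lowers the rank.

\begin{lemma}\label{lem:drop}
Suppose $A$ shatters $T$, where $|T|=d$. Let $R$ be a nonempty set of patterns on
$T$, and let $A'=\{\sigma\in A\mid\sigma|_T\notin R\}$. Then
$\rho(A)-\rho(A')\geq|R|-1$.
\end{lemma}
\begin{proof}
Fix $q\in R$ and put $f_p=\chi_p+\chi_q$ for $p\in R\setminus\{q\}$.
By~\eqref{eq:chi}, each $f_p$ has degree at most $d-1$, and it vanishes on $A'$.
Since $A$ shatters $T$, some $\sigma\in A$ extends $p$. At this point $f_p$ equals
$1$ and all the other $f_{p'}$ equal $0$. So the $f_p$ are $|R|-1$ linearly
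independent elements in the kernel of the restriction map $V(A)\to V(A')$, and
this map is onto.
\qed
\end{proof}

A round with a single unsplit pattern might therefore make no measurable progress.
This is exactly the round that line~\ref{line:infer} handles for free.

\begin{lemma}\label{lem:step}
\textsc{Deepen} makes at most $\min\{|\Pi_\ell|,\,2\Phi_{d-1}(\ell)\}$ queries.
\end{lemma}
\begin{proof}
For the first bound, we charge each query to a different node. A successful probe
is charged to the node that it splits, which is a branching node. A failed probe
of $p$ in a round is charged to a node that is removed when $p$ is discarded. Such
a node exists, because $A$ shattered $T$ when the round began, and discarding other
patterns on $T$ removes no extension of $p$. A failed probe in the sweep is charged
to the probed node, which was never removed. The last two kinds of nodes do not
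branch, so no node is charged twice.

For the second bound, consider a round with $s$ successful probes and $r$ discarded
patterns. By Lemma~\ref{lem:correct}, $r\geq1$. Probing one pattern on $T$ cannot
split another, so exactly $s+r$ patterns were unsplit when the round began. If
$s+r=1$, the round makes no query. If $s+r\geq2$, it makes at most
$s+r\leq2(s+r-1)$ queries. In both cases it makes at most $2s+2(r-1)$ queries, and
by Lemma~\ref{lem:drop} it lowers $\rho(A)$ by at least $r-1$.

Let $A^*$ be the value of $A$ during the sweep, and let $s^*$ be the total number
of successful probes in rounds. Summing, the rounds make at most
\[
  2s^*+2\big(\rho(\Pi_\ell)-\rho(A^*)\big)
\]
queries. Each $T$ of size $d$ either failed the test on line~\ref{line:test} or
had a pattern discarded. Since $A$ only shrinks, $A^*$ shatters no such $T$, and
Lemma~\ref{lem:span} gives $|A^*|=\rho(A^*)$. By Lemma~\ref{lem:correct}, $s^*$
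nodes of $A^*$ are split before the sweep. So the sweep makes at most
$\rho(A^*)-s^*\leq2(\rho(A^*)-s^*)$ queries. The total is at most
$2\rho(\Pi_\ell)\leq2\Phi_{d-1}(\ell)$.
\qed
\end{proof}

Summing over the depths gives our main result.

\begin{theorem}\label{thm:main}
Let $\progs$ have VC dimension at most $d$. For every synthesis oracle and every
sequence of $m\geq1$ samples, \salg completes depth $m$ with at most
\[
  \sum_{\ell=0}^{m-1}\min\{|\Pi_\ell|,\,2\Phi_{d-1}(\ell)\}
  \;\leq\;2\Phi_d(m)-3\;=\;O(m^d)
\]
synthesis queries.
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:correct} and~\ref{lem:step} at each depth.
By~\eqref{eq:pascal}, the terms $2\Phi_{d-1}(\ell)$ sum to $2\Phi_d(m)-2$. For
$\ell=0$ the minimum is $1$ rather than $2$.
\qed
\end{proof}

Since \salg completes each depth, the convergence guarantee of \alg applies to it
unchanged.

\begin{example}
For the intervals $[0,a]$ and $m$ distinct samples in $(0,1)$, \alg makes
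$m(m+1)/2$ queries, while \salg makes at most $2m-1$. At depth $1000$ these counts
are $500{,}500$ and $1{,}999$.
\end{example}

\paragraph{Unknown Dimension}
If no good bound on the VC dimension is available, one can run \salg on the same
$m$ samples with the guesses $d'=1,2,\ldots$, cutting off each run after
$2\Phi_{d'}(m)$ queries. The run with $d'=d$ finishes, so every realizable
dichotomy has been \emph{found} within $2d\,\Phi_d(m)=O(m^d)$ queries. The value
of $d$ is needed only to know when to stop.

\section{Majority-Guided DIGITS}\label{sec:guided}

Used with the sample size of~\cite{drews19}, Theorem~\ref{thm:main} solves the
synthesis problem with
$O\big((\frac1\varepsilon\log\frac{1}{\varepsilon\delta})^{d}\big)$ queries for
fixed $d$. We now remove the unnecessary logarithms. The plan is to stop the trie
at depth $O(d/\varepsilon)$, attach a majority vote to each leaf, and ask the
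synthesizer for a program close to that vote. Some leaves may need many further
examples before the synthesizer complies. We show that such leaves are so rare
that the expected total cost grows by only a constant factor.

\subsection{Algorithm Description}

Given $\varepsilon\in(0,1]$, set
\[
  k=\lceil 2/\varepsilon\rceil,\qquad n=800\,c_0dk,\qquad m=3n,\qquad
  M=(em/d)^d=(2400\,e\,c_0k)^d .
\]
For a sequence of inputs $U$, let $\hamm_U(f,g)$ be the number of its entries on
which $f$ and $g$ differ. One \emph{pass} of \galg has three steps.

\begin{enumerate}
\item Draw $S_1,S_2,S_3\sim\dist^n$ and let $S=S_1S_2S_3=(x_1,\ldots,x_m)$ be their
concatenation. Run \salg separately on $S_1$, $S_2$, $S_3$, and $S$. Let
$L(S_i,\tau)$ be the program that the run on $S_i$ produces for $\tau\in\Pi(S_i)$.

\item Write each $\sigma\in\Pi(S)$ as $\tau_1\tau_2\tau_3$ with
$\tau_i\in\Pi(S_i)$, and define its \emph{guide}
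\[
  g_\sigma\coloneqq\maj\big(L(S_1,\tau_1),L(S_2,\tau_2),L(S_3,\tau_3)\big).
\]

\item Run Algorithm~\ref{alg:refine} for every $\sigma\in\Pi(S)$. End the pass
early if this step is about to exceed $35M$ queries in total.
\end{enumerate}

\galg performs $\lceil\log_2(1/\delta)\rceil$ independent passes. Using $\overif$
and $\oerror$, it then outputs a correct program of least error among all the
programs it has obtained, if there is one.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{procedure}{Procedure}{}{}
\procedure{\textnormal{\textsc{Refine}}$(S,\sigma,g_\sigma)$}{
  \For{stage $j=1,2,\ldots$}{
    \Repeat{$P\neq\bot$, or $2^{j+1}$ attempts have been made in this stage}{
      draw $U\sim\dist^{20jk}$\;
      $P\gets\osynth\big(\{(x_i,\sigma_i)\mid i\in[m]\}\cup
        \{(u,g_\sigma(u))\mid u\in U\}\big)$\;
    }
    \If{$P=\bot$}{\Return{$\bot$}\;}
    draw $U'\sim\dist^{20jk}$\;
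    \If{$\hamm_{U'}(P,g_\sigma)<5j$}{\Return{$P$}\;}
  }
}
\caption{Searching for a program close to a guide.}\label{alg:refine}
\end{algorithm}

\subsection{Analyzing the Number of Queries}

In this subsection, $S$ and the guides are fixed. A pair of input sequences
$(U,U')$ \emph{$t$-misleads} $\sigma\in\Pi(S)$ if some $P\in\progs$ satisfies
\[
  P(S)=\sigma,\qquad \hamm_U(P,g_\sigma)=0,\qquad \hamm_{U'}(P,g_\sigma)\geq t .
\]
The following lemma applies the double-sampling argument
of~\cite{vc71,blumer89} to all leaves at once. Different leaves have disjoint sets
of extensions, so one use of Lemma~\ref{lem:sauer} accounts for all of them.

\begin{lemma}\label{lem:mislead}
If $U,U'\sim\dist^r$ are independent, then
\[
  \sum_{\sigma\in\Pi(S)}\Pr[(U,U')\text{ $t$-misleads }\sigma]
  \leq 2^{-t}\,\Phi_d(m+2r).
\]
\end{lemma}
\begin{proof}
For each $i\in[r]$ independently, exchange the $i$-th entries of $U$ and $U'$ with
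probability $1/2$. This preserves the distribution of $(U,U')$. It thus suffices
to fix $(U,U')$ and bound the expected number of $\sigma$ that are $t$-misled
after the exchanges.

For $w\in\Pi(SUU')$ with $m$-bit prefix $\sigma$, let $Z_w$ be the set of
positions, among the last $2r$, where $w$ differs from the output of $g_\sigma$.
Call $w$ \emph{bad} if $|Z_w|\geq t$ and the exchanges put every position of $Z_w$
in the second sequence. The latter event is impossible if $Z_w$ contains two paired
positions, and has probability $2^{-|Z_w|}$ otherwise. So each $w$ is bad with
probability at most $2^{-t}$. Every $t$-misled $\sigma$ is the prefix of a bad $w$,
and there are at most $\Phi_d(m+2r)$ strings $w$.
\qed
\end{proof}

\begin{lemma}\label{lem:cost}
Without the early cutoff, step~3 makes at most $7M$ queries in expectation.
\end{lemma}
\begin{proof}
Imagine that, for each $\sigma$, an independent pair $(U,U')$ is drawn in advance
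for each of the $2^{j+1}$ possible attempts of stage $j$. \textsc{Refine} reaches
stage $j+1$ only if one of these pairs $5j$-misleads $\sigma$. By
Lemma~\ref{lem:sauer} and $m\geq2400dk$,
\[
  \Phi_d(m+40jk)\leq M\Big(1+\frac{40jk}{m}\Big)^d\leq Me^{j/60}\leq2^jM .
\]
By Lemma~\ref{lem:mislead}, the expected number of $\sigma$ that reach stage $j+1$
is at most $2^{j+1}\cdot2^{-5j}\cdot2^jM=2^{1-3j}M$. Each makes at most $2^{j+2}$
queries in that stage. Stage~1 costs at most $4$ queries for each of at most $M$
strings. The expected total is at most
$4M+\sum_{j\geq1}2^{3-2j}M=\frac{20}{3}M$.
\qed
\end{proof}

In particular, every call to \textsc{Refine} terminates with probability one.

\subsection{Analyzing the Failure Probability}

\begin{lemma}\label{lem:pass}
Fix any $P^*\in\progs$. With probability at least $1/2$, a pass obtains a program
$P\in\progs$ with $\Delta(P,P^*)<1/k$.
\end{lemma}
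\begin{proof}
Let $\sigma^*=P^*(S)$ and $g=g_{\sigma^*}$. We run the pass without its cutoff and
bound the probabilities of four events.

\emph{Step~3 makes more than $35M$ queries.} By Lemma~\ref{lem:cost} and Markov's
inequality, this has probability at most $0.2$.

\emph{The guide has $\Delta(g,P^*)>1/(80k)$.} Since \salg is deterministic and
$\osynth$ is a function, $L$ is one fixed map of the kind required by
Lemma~\ref{lem:maj}. By Markov's inequality, this event has probability at most
$80k\cdot c_0d/n=0.1$. For the remaining two events, condition on an $S$ with
$\Delta(g,P^*)\leq1/(80k)$.

\emph{The call for $\sigma^*$ returns $\bot$.} If $g$ and $P^*$ agree on $U$, then
$P^*$ is consistent with the query, so the attempt succeeds. By Bernoulli's
inequality, in stage $j$ this happens with probability at least
$(1-\frac1{80k})^{20jk}\geq(3/4)^j$, independently for each attempt. All $2^{j+1}$
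attempts fail with probability at most $\exp(-2(3/2)^j)\leq e^{-2-j}$. The sum over
$j\geq1$ is less than $0.08$.

\emph{The call for $\sigma^*$ returns a program with $\Delta(P,P^*)\geq1/k$.} Such
a program has $\Delta(P,g)\geq3/(4k)$. Stage $j$ tests at most one program, on a
fresh sample $U'$. Given this program, $X=\hamm_{U'}(P,g)$ is binomial with mean
$\mu\geq15j$. The Chernoff bound gives
$\Pr[X<5j]\leq\Pr[X\leq\mu/3]\leq e^{-2\mu/9}\leq e^{-3j}$. The sum over $j\geq1$
is less than $0.06$.

The four probabilities add up to less than $1/2$. If none of the events occurs,
the cutoff has no effect and the call for $\sigma^*$ returns the desired program.
\qed
\end{proof}

\begin{theorem}\label{thm:synth}
There is an absolute constant $C$ such that the following holds. Let $\progs$ have
VC dimension at most $d$, and let $0<\varepsilon\leq1$ and $0<\delta\leq1/2$. For
every synthesis oracle, \galg makes at most
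\[
  (C/\varepsilon)^d\ln(1/\delta)
\]
synthesis queries, and it solves the problem of Definition~\ref{def:problem} with
probability at least $1-\delta$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, step~1 makes at most $4\cdot2\Phi_d(m)\leq8M$ queries,
so a pass makes at most $43M$. There are at most $3\ln(1/\delta)$ passes, and
$k\leq3/\varepsilon$. The total is at most
$129\,(7200\,e\,c_0/\varepsilon)^d\ln(1/\delta)$, which is at most the stated bound
for $C=129\cdot7200\,e\,c_0$.

Let $P^*$ be an $\alpha$-robust program whose error is within $\varepsilon/2$ of
the infimum over all $\alpha$-robust programs. By Lemma~\ref{lem:pass}, with
probability at least $1-\delta$ some pass obtains a program $P$ with
$\Delta(P,P^*)<\varepsilon/2<\alpha$. Then $P$ is correct and
$\error(P)\leq\error(P^*)+\varepsilon/2$. The output is correct and has error at
most $\error(P)$.
\qed
\end{proof}

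We have made no attempt to optimize $C$. Its value above is far too large for
practical use.

\section{Lower Bounds}\label{sec:lower}

We now show that little room remains for black-box algorithms. In this section the
input domain is $[N]$, a program is identified with the set of inputs that it
accepts, and $\hat P=\emptyset$. A query is a pair $(I,J)$, consisting of the
inputs labeled $1$ and the inputs labeled $0$. Queries with $I\cap J\neq\emptyset$
always return $\bot$, so we assume that none is made.

Let $\ball_r$ be the family of subsets of $[N]$ of size at most $r$. It has VC
dimension at most $r$. For every $W\subseteq[N]$, the family
$\ball_{d-1}\cup\{W\}$ has VC dimension at most $d$. Indeed, on $d+1$ inputs there
are $d+2$ patterns with at least $d$ ones, and the family realizes at most one of
them.

We use the following oracle $\mathcal{O}_W$ for this family. It returns $I$ if
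$|I|\leq d-1$. Otherwise it returns $W$ if $W$ is consistent with the query, and
$\bot$ if not. Note that $\mathcal{O}_\emptyset$ is an oracle for $\ball_{d-1}$,
and that
\begin{equation}\label{eq:same}
  \mathcal{O}_W(I,J)=\mathcal{O}_\emptyset(I,J)
  \quad\text{unless}\quad |I|\geq d \text{ and } I\subseteq W .
\end{equation}

\subsection{Completing the Trie}

\begin{theorem}\label{thm:lowsearch}
Let $N=m\geq1$, and let the samples be $1,\ldots,m$.
\begin{enumerate}
\item[\rone] Every black-box algorithm needs at least $\Phi_d(m)-1$ queries to
complete depth $m$ on $\ball_d$.
\item[\rtwo] Suppose a deterministic black-box algorithm completes depth $m$ and
halts whenever the VC dimension is at most $d$. Then it makes at least
$\Phi_d(m)-1$ queries even on $\ball_{d-1}$ with the oracle
$\mathcal{O}_\emptyset$.
\item[\rthree] For $d=1$, such an algorithm makes at least $2m-1=2\Phi_1(m)-3$
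queries on some instance.
\end{enumerate}
\end{theorem}
\begin{proof}
\rone Each of the $\Phi_d(m)-1$ nonempty sets must be returned by its own query.

\rtwo The run makes at least $\Phi_{d-1}(m)-1$ successful queries. Suppose that
for some $W$ of size $d$ it makes no query with $I=W$. By~\eqref{eq:same}, the run
on $\ball_{d-1}\cup\{W\}$ with $\mathcal{O}_W$ is identical and misses $W$, a
contradiction. So there are also at least $\binom md$ failed queries.

Part (\emph{iii}) is an adversary argument, given in Appendix~\ref{app:chain}.
\qed
\end{proof}

Parts (\emph{i}) and (\emph{iii}) show that Theorem~\ref{thm:main} is within a
factor of two of optimal for all $m$ and $d$, and exact for $d=1$. We leave the
best constant for $d\geq2$ open. Part (\emph{ii}), with $d+1$ in place of $d$,
explains the exponent in~\cite{drews19}: a deterministic search that cannot rule
out VC dimension $d+1$ needs $\Phi_{d+1}(m)-1$ queries on $\ball_d$, which is
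exactly the number that \alg makes.

\subsection{Solving the Synthesis Problem}

The next bound applies to all black-box algorithms, whether or not they build a
trie, and even if they know $\dist$.

\begin{theorem}\label{thm:lowsynth}
Let $\varepsilon,\delta\in(0,1)$. Suppose a randomized black-box algorithm makes at
most $q$ synthesis queries and, whenever the VC dimension is at most $d$, solves
the problem of Definition~\ref{def:problem} with $\alpha=\varepsilon$ with
probability at least $1-\delta$. Then
\[
  q\geq(\varepsilon^{-d}-1)\ln(1/\delta).
\]
\end{theorem}
\begin{proof}
Fix $\beta\in(\varepsilon,1)$ and $N\geq d/\varepsilon$. Let $\dist$ be uniform on
$[N]$, and let $\post$ be $\Pr[P(x)=1]>\varepsilon$. Form $W$ by including each
input independently with probability $\beta$. Use the programs
$\ball_{d-1}\cup\{W\}$ and the oracle $\mathcal{O}_W$.

No member of $\ball_{d-1}$ is correct. Call $W$ \emph{large} if
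$|W|\geq\varepsilon N+d$. A large $W$ is correct and has distance more than
$\varepsilon$ from every other program, so it is $\varepsilon$-robust and is the
only solution. Let $F$ be the event that the algorithm obtains no program outside
$\ball_{d-1}$. Then
\[
  \Pr[F]\leq\delta+\Pr[W\text{ is not large}].
\]

Now fix the coins and samples of the algorithm, which are independent of $W$, and
run it with $\mathcal{O}_\emptyset$ for at most $q$ queries. Let $I_1,\ldots,I_t$,
where $t\leq q$, be the sets $I$ of size at least $d$ in these queries. The answers
of $\overif$ and $\oerror$ on members of $\ball_{d-1}$ do not depend on $W$. So if
no $I_i$ is contained in $W$, then by~\eqref{eq:same} the real run is the same, and
$F$ occurs. Each event $I_i\not\subseteq W$ has probability at least $1-\beta^d$
and is preserved by deleting elements of $W$. Harris's inequality~\cite{harris60}
states that, under a product distribution, the intersection of such decreasing
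events has probability at least the product of their probabilities. Hence
$\Pr[F]\geq(1-\beta^d)^q$.

Letting $N\to\infty$ and then $\beta\to\varepsilon$ gives
$(1-\varepsilon^d)^q\leq\delta$. The theorem follows from
$-\ln(1-u)\leq u/(1-u)$ with $u=\varepsilon^d$.
\qed
\end{proof}

\begin{corollary}
For fixed $d$ and $\varepsilon,\delta\in(0,1/2]$, the black-box query complexity of
the synthesis problem is $\Theta(\varepsilon^{-d}\log(1/\delta))$.
\end{corollary}

\section{Related Work}\label{sec:related}

\paragraph{Probabilistic Synthesis}
\alg and its trie were introduced by Albarghouthi, D'Antoni, and
Drews~\cite{digits}. The closest work to ours is their later
analysis~\cite{drews19}, from which we take the problem statement and the
depth-by-depth framework. That paper also proposes $\tau$-\alg, which skips
labelings far from $\hat P$. It bounds the added failure probability and shows
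gains in experiments, but proves no better query bound. \salg skips no realizable
labeling. Our results are theoretical, and we have not measured solver time.

\paragraph{Learning with Oracles}
Attias, Hanneke, and Ramaswami~\cite{ahr25} list the dichotomies of $m$ points with
$O(m^{d+1})$ queries as a step in transductive online learning, and obtain the same
bound for agnostic online learning by pruning a prefix tree~\cite{ahr26}. Their
oracle only reports whether a set of examples is realizable. Our algorithms, like
\alg, run the programs that the oracle returns, so we make no claim about that
weaker model.

\paragraph{Covers}
The guarantee of Lemma~\ref{lem:pass} is what Hopkins et al.~\cite{hopkins22} call
a non-uniform cover. They build one by running a learner on every realizable
labeling of a sample. Haussler~\cite{haussler95} proved that $\varepsilon$-covers
of size $(O(1)/\varepsilon)^d$ exist. Section~\ref{sec:guided} shows that a
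non-uniform cover by members of $\progs$ can be \emph{found} with that many
queries, for constant $\delta$ and any oracle. It relies on the majority bound of
Aden-Ali et al.~\cite{maj3}. The idea of saving a logarithm by taking a small
sample, and then repairing cells whose number decays exponentially with their
difficulty, comes from Chazelle and Friedman's work on geometric
sampling~\cite{chazelle90}.

\paragraph{Linear Algebra and VC Dimension}
Lemma~\ref{lem:span} goes back to Frankl and Pach~\cite{frankl83} and
Smolensky~\cite{smolensky97}. The rank $\rho$ is a value of the Hilbert function,
whose relation to shattering is studied by Moran and Rashtchian~\cite{moran16}.
What we add is its use as a potential for counting queries, together with the
inference that makes the unproductive rounds free.

\appendix

\section{Remaining Proofs}

\subsection{Low-Degree Interpolation}\label{app:span}

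\begin{proof}[Lemma~\ref{lem:span}]
Every function $A\to\mathbb{F}_2$ is given by a multilinear polynomial. By
induction on the degree, it suffices to show that each monomial
$z_I=\prod_{i\in I}z_i$ with $|I|\geq d$ agrees on $A$ with a multilinear
polynomial of lower degree. Choose $T\subseteq I$ of size $d$ and a pattern $p$ on
$T$ that no member of $A$ extends. Then $\chi_p$ vanishes on $A$, so
$z_I=z_{I\setminus T}(z_T+\chi_p)$ on $A$. By~\eqref{eq:chi}, the right side has
degree less than $|I|$.
\qed
\end{proof}

\subsection{The Exact Bound in Dimension One}\label{app:chain}

\begin{proof}[Theorem~\ref{thm:lowsearch}, part (iii)]
The programs will be the $m+1$ initial segments of a linear order on $[m]$, a
family of VC dimension one. An adversary chooses the order gradually. It keeps a
chain of \emph{revealed} sets, initially just $\emptyset$, and a set of
\emph{arcs} $j\to i$, initially empty. An order is \emph{admissible} if every
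revealed set is an initial segment and $j$ precedes $i$ for every arc $j\to i$.

The adversary answers a repeated query as before. It answers a new query $(I,J)$
by the first rule that applies:
\begin{enumerate}
\item If an admissible order puts some $j\in J$ before some $i\in I$, add one such
arc $j\to i$ and return $\bot$.
\item If a revealed set is consistent with the query, return it.
\item If $J=\emptyset$, reveal and return $[m]$.
\item Choose an admissible order. Reveal and return its shortest initial segment
$Q$ that contains $I$.
\end{enumerate}
In rule~4, $Q$ avoids $J$ because rule~1 did not apply. Each rule leaves at least
one admissible order, and its answer is valid for every order that remains
admissible.

The revealed sets cut $[m]$ into consecutive \emph{blocks}. The admissible orders
are exactly those that list the blocks in sequence and respect the arcs inside
each block. Arcs between different blocks are then respected automatically, since
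some admissible order exists.

Consider a use of rule~4. Both $I$ and $J$ are nonempty, because rules~2 and~3 did
not apply. In the chosen order, let $i$ be the last element of $I$ and $j$ the
first element of $J$. They lie in the same block, since otherwise a revealed set
would be consistent with the query. Every admissible order puts $i$ before $j$, so
there is a directed path of arcs from $i$ to $j$ inside this block. As $i\in Q$
and $j\notin Q$, some arc of the path leaves $Q$. Charge this use of rule~4 to that
arc. Its endpoints lie in different blocks from now on, so it is never charged
again.

When the algorithm halts, fix any admissible order. All $m$ of its nonempty initial
segments must have been returned, which takes $m$ successful queries. The $m-1$
proper ones were revealed by rule~4, so there are at least $m-1$ arcs, each created
by a different failed query. The total is at least $2m-1$.
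\qed
\end{proof}

\end{document}
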